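\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\lbd}{\boldsymbol{\lambda}}
\newcommand{\Psif}{\Psi_\alpha}
\newcommand{\fa}{f_\alpha}
\newcommand{\simplex}{\mathcal{S}_J}
\newcommand{\Tset}{\mathsf{T}}
\newcommand{\Yset}{\mathsf{Y}}
\newcommand{\meas}{\mathrm{M}_1(\mathsf{T})}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short convergence proof for mixture weights optimisation\\ by Power Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Power Descent, a multiplicative algorithm that fits the weights of a mixture model by minimising an $\alpha$-divergence. Daudel and Douc showed that for $\alpha<1$ the weights converge to a global minimiser, provided the components are linearly independent. We give a short self-contained proof in which convergence is read off a single monomial in the weights. The argument covers every $\alpha<1$, does not use linear independence, and shows that the optimality gap is $o(1/N)$. Its only lemma also yields a short proof of the $O(1/N)$ rate of the Renyi Descent, with a corrected constant.
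\end{abstract}

\section{Introduction}

A Bayesian posterior density is usually known only up to a constant factor. Variational Inference \cite{jordan} replaces it with the closest member of a tractable family. When closeness is measured by an $\alpha$-divergence, taking $\alpha<1$ favours approximations that cover the mass of the target \cite{minka}.

The Power Descent of Daudel, Douc and Portier \cite{ddp} carries out this minimisation over the weights of a mixture (see \cite{ddr} for joint updates of the components). Each step decreases the objective. This alone does not give convergence to the optimum, because every face of the simplex contains a fixed point of the algorithm.

Convergence to the optimum for $\alpha<1$ is the main theorem of Daudel and Douc \cite[Theorem~2]{dd}. Their proof imports two theorems from \cite{ddp}: monotonicity with its equality case, and the optimality of weak limits. It shows that cluster points are fixed points and that a fixed point minimises the objective on its own face. Strict convexity and linear independence then leave finitely many fixed points, and a neighbourhood argument prevents the iterates from moving between them.

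We know of no other proof for the whole range of parameters, although special cases can be reached in other ways. The EM algorithm for mixture weights, which has $\alpha=0$, is classical \cite{ct}. Chu and Li \cite[Theorem~7]{chuli} obtain explicit $O(1/N)$ bounds on objective values for a class of multiplicative gradient methods. When the shift $\kappa$ defined below is zero, a logarithmic transform of our objective meets their second-order condition with constants $0$ and $1-\alpha$. Their theorem allows these constants for $0\leq\alpha<1$, but not for $\alpha<0$. In optimal design, Yu \cite{yu} proves that the cluster points of a similar iteration are optimal, assuming strict monotonicity and strict concavity.

The setting is recalled in Section~\ref{sec:background}, and our contributions are the following.
\begin{itemize}[wide=0pt]
\item In Section~\ref{sec:cv}, we obtain the theorem of Daudel and Douc by a direct argument (Theorem~\ref{thm:power}). Given any cluster point, we write down a monomial that is maximal only at that point and that increases along the iterates up to a summable error. The set of fixed points is never studied and no result of \cite{dd,ddp} is used. Linear independence is no longer needed, and the same inequality gives an $o(1/N)$ rate.
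\item In Section~\ref{sec:renyi}, we reuse our one lemma to derive the $O(1/N)$ rate of the Renyi Descent, the second algorithm studied in \cite{dd} (Theorem~\ref{thm:renyi}).
\end{itemize}

\section{Background}
\label{sec:background}

We work in the setting of \cite{dd}. Let $\nu$ be a $\sigma$-finite measure on a measurable space $\Yset$, and let $\meas$ be the set of probability measures on a measurable space $\Tset$. Let $k$ be the density of a Markov kernel, so that $k(\theta,\cdot)$ is a probability density with respect to $\nu$ for each $\theta\in\Tset$. For $\mu\in\meas$, we write $\mu(\varphi)=\int\varphi\,\rmd\mu$ and $\mu k(y)=\int\mu(\rmd\theta)k(\theta,y)$. The target is a measurable function $p$ on $\Yset$, typically an unnormalised posterior density.
\begin{enumerate}[label=\textsf{(A\arabic*)},series=hyp]
\item\label{hyp:pos} The functions $k$ and $p$ are positive, and $\int_\Yset p\,\rmd\nu<\infty$.
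\end{enumerate}

\paragraph{Problem statement.}
Define $\fa\geq0$ on $(0,\infty)$ by $\fa(1)=\fa'(1)=0$ and $\fa''(u)=u^{\alpha-2}$. Explicitly, $f_0(u)=u-1-\log u$, $f_1(u)=1-u+u\log u$, and otherwise
\[
\fa(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}\;.
\]
The objective to be minimised is
\[
\Psif(\mu)=\int_\Yset\fa\Big(\frac{\mu k}{p}\Big)\,p\,\rmd\nu\in[0,\infty]\;.
\]

\paragraph{The Power Descent algorithm.}
Let $\alpha\neq1$, $\eta>0$ and $(\alpha-1)\kappa\geq0$. Set
\[
G_\mu(\theta)=\int_\Yset k(\theta,y)\Big(\frac{\mu k(y)}{p(y)}\Big)^{\alpha-1}\nu(\rmd y)>0\;.
\]
The gradient of $\Psif$, denoted by $b_{\mu,\alpha}$ in \cite{dd}, is $(G_\mu-1)/(\alpha-1)$. One step of the Power Descent multiplies $\mu$ by $[G_\mu+(\alpha-1)\kappa]^{\eta/(1-\alpha)}$ and renormalises.

\section{Convergence of the Power Descent for mixture weights}
\label{sec:cv}

Fix $\theta_1,\ldots,\theta_J\in\Tset$ and write $k_j=k(\theta_j,\cdot)$. Let $\simplex$ be the probability simplex of $\mathbb{R}^J$, and let $\simplex^+$ consist of its points with positive coordinates. For $\lbd\in\simplex$, put $\mu_{\lbd}=\sum_j\lambda_j\delta_{\theta_j}$ and $\Psif(\lbd)=\Psif(\mu_{\lbd})$. With $r=(1-\alpha)/\eta$, define
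\[
g_j(\lbd)=G_{\mu_{\lbd}}(\theta_j)+(\alpha-1)\kappa\;,\qquad
Z(\lbd)=\sum_j\lambda_j\,g_j(\lbd)^{1/r}\;,\qquad
h_j(\lbd)=\frac{g_j(\lbd)^{1/r}}{Z(\lbd)}\;.
\]
The Power Descent then reads
\begin{equation}\label{eq:power}
\lbd_{n+1}=\mathcal{I}(\lbd_n)\;,\qquad
\mathcal{I}(\lbd)=\big(\lambda_j\,h_j(\lbd)\big)_{1\leq j\leq J}\;.
\end{equation}
We keep the integrability assumption of \cite[Theorem~2]{dd}.
\begin{enumerate}[resume*=hyp]
\item\label{hyp:int} The function $\max_jk_j\cdot\max_j(k_j/p)^{\alpha-1}$ is $\nu$-integrable. When $\alpha=0$, so is $p\max_j|\log(k_j/p)|$.
\end{enumerate}

\begin{thm}\label{thm:power}
Assume \ref{hyp:pos} and \ref{hyp:int}, and let $\alpha<1$ and $\kappa\leq0$. Then $\Psif$ is finite on $\simplex$, and \eqref{eq:power} is well defined for every $\eta>0$ and $\lbd_1\in\simplex$. For $\eta\in(0,1]$ and $\lbd_1\in\simplex^+$, we have moreover:
\begin{enumerate}[label=(\roman*)]
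\item $\Psif(\lbd_{n+1})\leq\Psif(\lbd_n)$ for all $n$;
\item $(\lbd_n)$ converges to a fixed point $\lbd^\star$ of $\mathcal{I}$;
\item $\lbd^\star$ minimises $\Psif$ over $\simplex$;
\item $\Psif(\lbd_N)-\Psif(\lbd^\star)=o(1/N)$ as $N\to\infty$.
\end{enumerate}
\end{thm}

Without (iv), this is \cite[Theorem~2]{dd}, where the components are also assumed linearly independent and $k$ is assumed continuous in $\theta$. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:power}.

Its idea is the following. One step decreases $\Psif$ by at least a constant times $\sum_j\lambda_j(h_j-1)^2$, so this quantity is summable along the iterates. Given a cluster point $\lbd^\star$, it is natural to follow the Kullback--Leibler divergence $\KL(\lbd^\star\|\lbd_n)$. Convexity shows that it decreases up to second-order terms, but these include $\lambda_j^\star(h_j-1)^2$, and $\lambda^\star_j$ may be much larger than $\lambda_j$. We therefore follow
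\[
\Phi(\lbd)=\prod_{j:\,\lambda_j^\star>0}\lambda_j^{\,m\lambda_j^\star}\;\propto\;e^{-m\KL(\lbd^\star\|\lbd)}\;,
\]
with $m$ so large that every exponent is at least $1$. The error is now multiplied by $\Phi(\lbd)$, which supplies the missing factor $\lambda_j$.

Several ingredients come from earlier work. The Jensen bound behind the descent step is that of the EM algorithm; for $\alpha$-divergences it appears in \cite{cichocki} and in the proof of \cite[Lemma~5]{ddp}. A variance bound on the decrease is given in \cite[Lemma~6]{ddp}, with a constant that vanishes for $\eta=1$ and $\kappa=0$. Products of powers are classical Lyapunov functions for replicator dynamics \cite{hss}, and relative entropy centred at a cluster point is used to prove convergence in \cite{losert,ct}. Our last step, that a limit must be optimal, is the standard finite-dimensional counterpart of \cite[Theorem~4]{ddp}. Our contribution is to use the high power $m$ to link these ingredients in one inequality, valid on the whole simplex.

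\section{Convergence rate of the Renyi Descent}
\label{sec:renyi}

We return to general measures. The Renyi Descent of \cite{dd} is the Entropic Mirror Descent
\begin{equation}\label{eq:renyi}
\mu_{n+1}(\rmd\theta)\propto\mu_n(\rmd\theta)\exp\Big(\frac{\gamma_nG_{\mu_n}(\theta)}{1-\alpha}\Big)\;,\qquad
\gamma_n=\frac{\eta}{\mu_n(G_{\mu_n})+(\alpha-1)\kappa}\;.
\end{equation}
The boundedness and step-size assumptions of \cite[Theorem~3]{dd} imply the following condition.
\begin{enumerate}[resume*=hyp]
\item\label{hyp:step} We have $\bar G=\sup_{\theta,\mu}G_\mu(\theta)<\infty$, and $\eta\,G_\mu(\theta)\leq\mu(G_\mu)+(\alpha-1)\kappa$ for all $\theta\in\Tset$ and $\mu\in\meas$.
\end{enumerate}

\begin{thm}\label{thm:renyi}
Let $\alpha\neq1$, $\eta>0$ and $(\alpha-1)\kappa\geq0$. Assume \ref{hyp:pos}, \ref{hyp:step} and $\Psif(\mu_1)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item The sequence \eqref{eq:renyi} is well defined and $\Psif(\mu_n)$ is nonincreasing.
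\item Let $\mu^\star$ minimise $\Psif$ among the probability measures dominated by $\mu_1$. Set $\Delta_n=\Psif(\mu_n)-\Psif(\mu^\star)$ and $L_{\alpha,2}=[\bar G+(\alpha-1)\kappa]/\eta$. Then, for all $N\geq1$,
\begin{equation}\label{eq:rate}
\Delta_N\leq\frac{L_{\alpha,2}\,\KL(\mu^\star\|\mu_1)+\Delta_1}{N}\;.
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:renyi}. It follows the relative smoothness analysis of mirror descent \cite{bbt,lfn,akl}, and the required smoothness bound reduces here to $xe^{1-x}\leq1$.

The bound printed in \cite[Theorem~3]{dd} is \eqref{eq:rate} with $\Delta_1$ replaced by $C_0\Delta_1$ for an explicit constant $C_0$. It thus follows from \eqref{eq:rate} whenever $C_0\geq1$, as in \cite[Example~2]{dd}. However, $C_0$ depends on a free auxiliary parameter and can be made arbitrarily small. We do not recover the printed bound in that range, where it can fail (Appendix~\ref{app:constant}).

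Table~\ref{table} compares the statements.

\begin{table}[ht]
\caption{Comparison with \cite{dd}.}
\label{table}
\centering
\begin{tabular}{lll}
\toprule
 & Power Descent for mixtures, $\alpha<1$ & Renyi Descent\\
\midrule
\cite{dd} & convergence for linearly independent components & $O(1/N)$ rate\\
This paper & convergence without independence, $o(1/N)$ rate & $O(1/N)$ rate, bound \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For every $\alpha<1$, the convergence of the Power Descent to optimal mixture weights follows from Jensen's inequality, Taylor's formula and one monomial. Two questions remain open here. Our $o(1/N)$ rate is asymptotic and depends on the limit point, so an explicit bound for $\alpha<0$ would be useful. The choice of $m$ also relies on the number of components being finite, and general mixing measures would require another argument.

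\appendix

\section{A preliminary lemma}
\label{app:lemma}

\begin{lem}\label{lem:bounds}
Assume \ref{hyp:pos} and let $\alpha\neq1$. Let $\mu,\zeta\in\meas$, with $\Psif(\mu)<\infty$ and $G_\mu$ bounded. Then
\[
R:=\Psif(\zeta)-\Psif(\mu)+\frac{(\zeta-\mu)(G_\mu)}{1-\alpha}\geq0\;.
\]
If $\zeta$ has a positive density $h$ with respect to $\mu$, then also $R\leq\mu\big(G_\mu\fa(h)\big)$.
\end{lem}

\begin{proof}
For $u,v>0$, the formula for $\fa$ gives
\[
\fa(uv)-\fa(u)+(uv-u)\,\frac{u^{\alpha-1}-1}{1-\alpha}=u^\alpha\fa(v)\;.
\]
Take $u=\mu k/p$ and $v=\zeta k/\mu k$, and integrate against $p\,\rmd\nu$. Since $G_\mu$ is bounded, Fubini's theorem applies to the third term, and
\[
R=\int_\Yset u^{\alpha-1}\,\mu k\,\fa(v)\,\rmd\nu\geq0\;.
\]
If $\zeta=h\mu$, then $v(y)$ is the mean of $h$ under $\mu(\rmd\theta)k(\theta,y)/\mu k(y)$. Jensen's inequality gives $\mu k(y)\fa(v(y))\leq\int\mu(\rmd\theta)k(\theta,y)\fa(h(\theta))$, and inserting this in the integral yields the upper bound.
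\end{proof}

\section{Proof of Theorem~\ref{thm:power}}
\label{app:power}

\begin{proof}
Since $\min_jk_j\leq\mu_{\lbd}k\leq\max_jk_j$, assumptions \ref{hyp:pos} and \ref{hyp:int} and dominated convergence show that $\Psif$ and the $g_j$ are finite and continuous on $\simplex$. As $g_j>0$, the map $\mathcal{I}$ is well defined and continuous for every $\eta>0$. By compactness, $Z$ and the $h_j$ take their values in a fixed compact interval $I\subset(0,\infty)$, which we choose to contain $1$. Omitting the argument $\lbd$, we have
\begin{equation}\label{eq:basic}
g_j=Z^rh_j^r\qquad\text{and}\qquad\sum_j\lambda_j(h_j-1)=0\;.
\end{equation}
Let $\ell(t)=t-1-(1-\alpha)\fa(t)$, which equals $(t^\alpha-1)/\alpha$, or $\log t$ if $\alpha=0$. Apply Lemma~\ref{lem:bounds} on the parameter set $\{1,\ldots,J\}$. As $G_{\mu_{\lbd}}(\theta_j)=g_j-(\alpha-1)\kappa\leq g_j$, its two bounds give, for all $\lbd,\lbd'\in\simplex$,
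\begin{align}
(1-\alpha)\big[\Psif(\lbd)-\Psif(\lbd')\big]&\leq Z^r\sum_j(\lambda_j'-\lambda_j)(h_j^r-1)\;,\label{eq:tangent}\\
(1-\alpha)\big[\Psif(\lbd)-\Psif(\mathcal{I}(\lbd))\big]&\geq Z^r\sum_j\lambda_j\,h_j^r\,\ell(h_j)\;.\label{eq:jensen}
\end{align}
From now on $\eta\leq1$, so that $r\geq1-\alpha$, and $\lbd_1\in\simplex^+$.

\medskip\noindent\emph{Step 1: the objective decreases.}
There is $c>0$ such that, for $t\in I$,
\[
t^r\ell(t)\geq t^{1-\alpha}\ell(t)\geq t-1+c\,(t-1)^2\;.
\]
The first inequality holds because $\ell(t)$ has the sign of $t-1$. The second is Taylor's formula: $t^{1-\alpha}\ell(t)$ has value $0$ and slope $1$ at $t=1$, and its second derivative is $(1-\alpha)t^{-\alpha-1}>0$. By \eqref{eq:jensen} and \eqref{eq:basic},
\[
(1-\alpha)\big[\Psif(\lbd)-\Psif(\mathcal{I}(\lbd))\big]\geq c\,Z^r\,V(\lbd)\;,\qquad
V(\lbd):=\sum_j\lambda_j(h_j-1)^2\;.
\]
This proves (i). Since $\Psif\geq0$ and $Z\in I$, it also gives $\sum_nV(\lbd_n)<\infty$.

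\medskip\noindent\emph{Step 2: the weights converge.}
Let $\lbd^\star$ be any cluster point of $(\lbd_n)$. By (i) and continuity, $\Delta_n:=\Psif(\lbd_n)-\Psif(\lbd^\star)\geq0$. Put $S=\{j:\lambda_j^\star>0\}$, $m=1/\min_{j\in S}\lambda_j^\star$ and
\[
\Phi(\lbd)=\prod_{j\in S}\lambda_j^{\,m\lambda_j^\star}\in[0,1]\;.
\]
Every exponent is at least $1$, so $\Phi(\lbd)\leq\lambda_j$ for $j\in S$. Hence
\begin{equation}\label{eq:absorb}
(\lambda_j^\star+\lambda_j)\,\Phi(\lbd)\leq2\lambda_j\qquad\text{for all }1\leq j\leq J\;.
\end{equation}
By Taylor's formula, there is $C$ such that, on $I$, the function $(t^r-1)/r$ is within $C(t-1)^2$ of both $\log t$ and $t-1$. Thus \eqref{eq:tangent} and \eqref{eq:basic} give
\begin{align*}
\eta Z^{-r}\big[\Psif(\lbd)-\Psif(\lbd^\star)\big]
&\leq\sum_j(\lambda_j^\star-\lambda_j)\frac{h_j^r-1}{r}\\
&\leq\sum_j\lambda_j^\star\log h_j+C\sum_j(\lambda_j^\star+\lambda_j)(h_j-1)^2\;.
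\end{align*}
Multiply by $m\Phi(\lbd)$. The first term on the right becomes $x\,\Phi(\lbd)$ with $x=m\sum_j\lambda_j^\star\log h_j$, which is at most $(e^x-1)\Phi(\lbd)=\Phi(\mathcal{I}(\lbd))-\Phi(\lbd)$. The second is controlled by \eqref{eq:absorb}. At $\lbd=\lbd_n$, we obtain
\begin{equation}\label{eq:key}
0\leq m\eta\,Z(\lbd_n)^{-r}\,\Phi(\lbd_n)\,\Delta_n\leq\Phi(\lbd_{n+1})-\Phi(\lbd_n)+2mC\,V(\lbd_n)\;.
\end{equation}
The bounded sequence $\Phi(\lbd_n)+2mC\sum_{i<n}V(\lbd_i)$ is therefore nondecreasing. So $\Phi(\lbd_n)$ converges, and its limit is $\Phi(\lbd^\star)>0$ because $\lbd^\star$ is a cluster point. It follows that
\[
\KL(\lbd^\star\|\lbd_n)=\frac1m\log\frac{\Phi(\lbd^\star)}{\Phi(\lbd_n)}\longrightarrow0\;,
\]
whence $\lbd_n\to\lbd^\star$. By continuity $\mathcal{I}(\lbd^\star)=\lbd^\star$, which proves (ii).

\medskip\noindent\emph{Step 3: conclusion.}
The $j$-th coordinate of $\lbd_n$ is positive and bounded, and the ratio of its successive values tends to $h_j(\lbd^\star)$. Hence $h_j(\lbd^\star)\leq1$, with equality for $j\in S$. The right-hand side of \eqref{eq:tangent} at $\lbd=\lbd^\star$ is then nonpositive for every $\lbd'$, which proves (iii).

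Finally, summing \eqref{eq:key} and using $\Phi(\lbd_n)\to\Phi(\lbd^\star)>0$ gives $\sum_n\Delta_n<\infty$. As $(\Delta_n)$ is nonincreasing, $N\Delta_N\leq2\sum_{n\geq N/2}\Delta_n\to0$, which proves (iv).
\end{proof}

\section{The Renyi Descent}

\subsection{Proof of Theorem~\ref{thm:renyi}}
\label{app:renyi}

\begin{proof}
(i) Suppose that $\Psif(\mu_n)<\infty$, and put $x=\gamma_nG_{\mu_n}$. By \ref{hyp:step}, $x$ takes its values in $(0,1]$. The normalising constant in \eqref{eq:renyi} is therefore $e^{x_0/(1-\alpha)}$ for some $x_0\in[0,1]$. So $\mu_{n+1}=h\mu_n$ is well defined, with $\log h=(x-x_0)/(1-\alpha)$ bounded.

At each $\theta$, we have $x\leq1$ and $xh^{\alpha-1}=xe^{x_0-x}\leq xe^{1-x}\leq1$. Hence $xt^{\alpha-1}\leq1$, that is $x\fa''(t)\leq f_1''(t)$, for all $t$ between $1$ and $h$. Integrating twice from $1$ gives $x\fa(h)\leq f_1(h)$. Since $\mu_n(f_1(h))=\mu_{n+1}(\log h)$, the upper bound of Lemma~\ref{lem:bounds} yields
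\begin{equation}\label{eq:rd}
\gamma_n\big[\Psif(\mu_{n+1})-\Psif(\mu_n)\big]\leq(\mu_n-\mu_{n+1})(\log h)+\mu_n(f_1(h))=\mu_n(\log h)\;.
\end{equation}
As $\mu_n(\log h)\leq\log\mu_n(h)=0$, assertion (i) follows by induction.

(ii) We may assume that $\KL(\mu^\star\|\mu_1)<\infty$. The lower bound of Lemma~\ref{lem:bounds} gives $\gamma_n\Delta_n\leq(\mu^\star-\mu_n)(\log h)$. Adding \eqref{eq:rd},
\[
\gamma_n\Delta_{n+1}\leq\mu^\star(\log h)=\KL(\mu^\star\|\mu_n)-\KL(\mu^\star\|\mu_{n+1})\;.
\]
Sum over $n<N$, using $\gamma_n\geq1/L_{\alpha,2}$ and $\Delta_{n+1}\geq\Delta_N\geq0$. This gives $(N-1)\Delta_N\leq L_{\alpha,2}\KL(\mu^\star\|\mu_1)$, and adding $\Delta_N\leq\Delta_1$ proves \eqref{eq:rate}.
\end{proof}

\subsection{The coefficient of \texorpdfstring{$\Delta_1$}{Delta 1}}
\label{app:constant}

In the notation of \cite{dd}, $C_0=L_{\alpha,2}\,L\,L_{\alpha,3}/[L_{\alpha,1}(\alpha-1)\kappa]$. The constants $L$, $L_{\alpha,3}$ and $L_{\alpha,1}$ involve an arbitrary shift $\kappa'$, which does not affect the algorithm. They scale as $e^{-\eta\kappa'}$, $e^{\eta\kappa'}$ and $e^{-\eta\kappa'}$ respectively. When $L_{\alpha,1}>0$, letting $\kappa'\to-\infty$ in the printed bound at $N=1$ would thus give
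\begin{equation}\label{eq:false}
\Delta_1\leq L_{\alpha,2}\,\KL(\mu^\star\|\mu_1)\;.
\end{equation}

To see that this can fail, take $\Tset=\Yset=\{1,2\}$ with $\nu$ the counting measure. Let $k(\theta,y)$ equal $3/4$ if $\theta=y$ and $1/4$ otherwise. Let $p=(1,2^{-16})$, $\eta=1/2$ and $\kappa=1$, and let $\mu_1$ be uniform. As $\alpha\downarrow1$, we have $G_\mu(\theta)\to1$ uniformly in $\mu$ and $\theta$. The assumptions of \cite[Theorem~3]{dd} therefore eventually hold with $L_{\alpha,1}>0$, and $L_{\alpha,2}\to2$. The right-hand side of \eqref{eq:false} is at most $L_{\alpha,2}\log2\to2\log2$, whereas
\[
\Delta_1\geq\Psif(\mu_1)-\Psif(\delta_1)\longrightarrow\Psi_1(\mu_1)-\Psi_1(\delta_1)\geq\tfrac14\log2^{16}-\log2=3\log2\;.
\]
So \eqref{eq:false} fails for $\alpha>1$ close enough to $1$.

\end{document}
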